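\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\qed}{\hfill$\Box$}

\begin{document}

\title{On the whitening of legal and of locally stable colorings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In this note we give a short proof of Parisi's theorem on the zero
temperature local equilibrium equations of the coloring problem. In the
colorable phase we show that two colorings can have different whitenings only
if, along some cycle, one is a shift of the other. This gives at once the
uniqueness of the whitening and its invariance under local changes; the same
argument works for any problem with solutions of zero cost. In the uncolorable
phase we show that, when the equations are iterated starting from a local
minimum, a message changes at most twice within the range where the minimum is
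stable and the graph is a tree. Quasi-solutions follow by counting the changes.
\end{abstract}

\section{Introduction}

The cavity method describes a cluster of low energy configurations by messages
that live on the edges of a graph and satisfy local equilibrium equations
\cite{MP}. At zero temperature they are also known as the Min-Sum or warning
propagation equations. For the coloring problem they always have a trivial
solution, so the real question is how to attach a solution to a given
configuration. The answer of Parisi \cite{P} has two parts.
\begin{itemize}
\item A legal coloring determines a unique solution, its extremal directional
whitening. This solution does not change if the coloring is modified inside a
tree. On a random graph, with probability going to one, it does not change if
the coloring is modified near a given node.
\item On a random graph, colorable or not, a local minimum of large order gives
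a quasi-solution: the equations fail on a vanishing fraction of the nodes.
\end{itemize}

The argument of \cite{P} for the first part has three steps: the independence of
the whitening from the order of the moves (stated there without proof), the
convergence of belief propagation on a tree (taken from \cite{KFL}), and a
rearrangement of the moves in which the tree is treated first. The first step
is by now a standard fact of the peeling type, and so is the invariance under
changes of a single variable; see \cite{MMW,Z,BDSZ}. For the second part
\cite{P} introduces cavity energies of finite range, uses their factorization
to get a recursion, and argues that most of them stop depending on the range
because they are bounded and decreasing.

Our purpose is to reach the same conclusions by a shorter road. In the first
part the three steps become a single one: we follow a disagreement between two
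colorings until it closes a cycle. No property of the equations on trees is
used. In the second part we iterate the rule for the colors, and we replace the
limit of large range by the remark that each message changes at most twice.
Both arguments are deterministic. The random graph enters afterwards, through
elementary counts of paths.

Several ingredients are not ours. The whitening procedure and the monotonicity
of a constrained minimum in its range are due to Parisi. The reduction of the
Min-Sum equations to colors is standard \cite{BMPWZ}. The remark that a set of
mutually blocked variables survives any peeling is the usual one for cores
\cite{MMW}. The idea that a change of a frozen variable must propagate to other
frozen variables, and thus produce cycles, is used in the work on freezing
\cite{M,AM}. A correspondence between clusters and warnings in an unsatisfiable
phase, in a nearly frozen regime, can be found in \cite{BSZ}. No result of
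these papers is assumed below.

\section{Whitening a legal coloring}

\subsection{Writing the equations}

We have a simple graph with $N$ nodes and $M=\alpha N$ edges, and $q\ge2$ colors
$1,\dots,q$. A random graph is drawn uniformly among such graphs, at fixed
$\alpha$. A coloring $c$ is legal if adjacent nodes have different colors.

Each edge $ij$ carries two \emph{arcs}, $(i|j)$ leaving $i$ and $(j|i)$ leaving
$j$. The arc $(i|j)$ is \emph{fed} by the arcs $(l|i)$ with
$l\ne j$.\footnote{The indices printed in section 2.2 of \cite{P} are somewhat
different. We use the cavity convention, which is required by the
identification made there with the belief equations, and is the one of eq.~(15)
of that paper and of the later literature \cite{Z}.}
A directional whitening $w$ assigns to each arc a color or the value $0$
(white). For a color $x$, let $n_w(x;i|j)$ be the number of arcs of color $x$
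that feed $(i|j)$. We put
\be
F(w)(i|j)=
\begin{cases}
x & \text{if $x$ is the only color that minimizes } n_w(\,\cdot\,;i|j),\\
0 & \text{if several colors minimize it.}
\end{cases}
\ee
The local equilibrium equations are
\be
w=F(w)\ . \label{EQ}
\ee
If some color is missing among the feeding arcs, as always happens for the
whitening of a legal coloring, the rule is that of \cite{P}: the arc is colored
exactly when a single color is missing, and it takes that color. The relation
with the Min-Sum equations is given in section \ref{COUNT}.

\subsection{Following a disagreement}

We call a colored arc \emph{blocked} if each of the other $q-1$ colors appears
on an arc that feeds it. Given a legal coloring $c$, we start from
$w(i|j)=c(i)$ and we turn white, one at a time and in any order, colored arcs
that are not blocked. After at most $2M$ moves all the remaining colored arcs
are blocked. The outcome is called an \emph{extremal whitening} of $c$.

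It solves (\ref{EQ}). Indeed $c(i)$ is always missing among the arcs that feed
$(i|j)$, because $c$ is legal. If $(i|j)$ is still colored, no other color is
missing. If it is white, a second color was missing when it was turned white,
and that color is still missing.

The next two theorems are labeled as in \cite{P}; the second is stated in a
stronger form.

\medskip
(A) \emph{On a tree, once $w$ is given on the arcs that leave the leaves, the
equations on the other arcs have exactly one solution.}

\medskip
(B) \emph{Let $w$ and $w'$ be extremal whitenings of two legal colorings $c$
and $c'$ of any graph, obtained in any order. If $w\ne w'$, the graph has a
cycle $i_1,\dots,i_m$ such that}
\be
c'(i_s)=c(i_{s+1})\qquad\text{\emph{for all $s$ modulo $m$.}} \label{SHIFT}
\ee

Theorem (A) will not be used. It follows by induction on the number of nodes on
the side of $i$ of the edge $ij$: the value on $(i|j)$ is a function of the
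values on the feeding arcs, for which this number is smaller.

Let us prove (B). Take an arc $e$ with $w(e)\ne w'(e)$. We may suppose
$w(e)\ne0$, since exchanging $c$ and $c'$ only reverses the cycle we are looking
for. Call an arc $(i|j)$ \emph{discordant} if $w(i|j)$ is neither $0$ nor
$c'(i)$.

There is a discordant arc. Otherwise the arcs colored in $w$ would have these
same colors at the start of the whitening of $c'$. As they block each other,
none of them could be the first among them to turn white, and we would get
$w'(e)=w(e)$.

A discordant arc $(i|j)$ is blocked in $w$, so it is fed by an arc $(l|i)$ with
$w(l|i)=c'(i)$. This means that $c(l)=c'(i)$. Moreover $c'(i)\ne c'(l)$, so that
$(l|i)$ is discordant too. Repeating this step we get an endless walk that
never goes straight back. Its first repeated node closes a cycle that satisfies
(\ref{SHIFT}). \qed

\medskip
Since $c(i_{s+1})\ne c(i_s)$, the two colorings differ at \emph{every} node of
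the cycle. Therefore $w=w'$ whenever the nodes where they differ induce a
forest. For $c=c'$ this says that the extremal whitening of a coloring is
unique. It also covers the case considered in \cite{P}, where the colorings
differ in the interior of one or more disjoint trees: all the edges at an
interior node belong to its tree, so interior nodes cannot form a cycle.

We now pass to random graphs. Let $Q(N,\alpha,L)$ be the probability that there
exist two legal colorings that differ only at distance less than $L$ from a
given node $i$ and have different extremal whitenings. Put
$\gamma=1/(4\ln(2+2\alpha))$.

\medskip
(C) \emph{At fixed $\alpha$ and $L$ we have $Q(N,\alpha,L)=O(1/N)$. The
probability still goes to zero if $L$ grows with $N$, provided that
$L\le\gamma\ln N$.}

\medskip
Call $i$ \emph{$r$-good} if the nodes at distance at most $r$ from $i$ induce a
tree. By (B) it is enough to bound the probability that $i$ is not $L$-good. If
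$i$ is not $r$-good, its ball has an edge $uv$ outside a breadth-first tree. Go
from $i$ to $u$ in that tree, cross to $v$, and climb towards $i$ until a node
is repeated. This gives a path of length $s\le2r$ starting at $i$, together with
one more edge from its end to an earlier node. There are at most $s(N-1)^s$
candidates. Each is present with probability at most $p^{s+1}$, where
$p=M/\binom N2=2\alpha/(N-1)$. Hence
\be
\mathrm{Prob}(i\text{ is not $r$-good})\le
\frac{2\alpha}{N-1}\sum_{s\le2r}s\,(2\alpha)^s\ . \label{GOOD}
\ee
This is $O(1/N)$ at fixed $r$, and $O(N^{-1/2}\ln^2N)$ for $r\le\gamma\ln N$.
\qed

\subsection{Other problems of zero cost}

The same proof works for arbitrary constraints on variables with finitely many
values. An arc $(i|a)$ now goes from a variable $i$ to a constraint $a$ that
contains it, and $w(i|a)$ is a list of values (for K-satisfiability white is the
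list of both values). A value $x$ is \emph{allowed} on $(i|a)$ if each
constraint $b\ne a$ containing $i$ can be satisfied with $x$ at $i$ and with a
value from $w(l|b)$ at each of its other variables $l$. The equations say that
each list is the set of the allowed values.

Given a satisfying assignment $c$, start from the lists $\{c(i)\}$ and add
allowed values as long as possible. The initial values are allowed, and an
allowed value remains so when the lists grow. The outcome $w$ thus solves the
equations.

Let $w'$ come in the same way from $c'$. If $c'(i)\in w(i|a)$ on all arcs, then
$w'\subseteq w$, because no value outside $w$ can be the first such value to be
added. If instead $c'(i)\notin w(i|a)$, some constraint $b\ne a$ forbids this
value. Since $c'$ satisfies $b$, we must have $c'(l)\notin w(l|b)$ for another
variable $l$ of $b$; in particular $c'(l)\ne c(l)$. Repeating the step we find a
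cycle of the factor graph on all of whose variables $c$ and $c'$ differ. If
there is no such cycle, we get $w'\subseteq w$ and, by symmetry, $w=w'$. This is
the analogue of (B), uniqueness included. The analogue of (C) follows in every
ensemble whose factor graph is locally a tree, such as random K-satisfiability.

\section{Whitening a frustrated coloring}

\subsection{An arc changes at most twice}

Let $H(c)$ be the number of monochromatic edges of a coloring that need not be
legal. The coloring is \emph{$k$-stable} if $H$ cannot be lowered by recoloring
nodes within distance $k$ of any one node. We iterate the equations in parallel:
\be
w_0(i|j)=c(i)\ ,\qquad w_{t+1}=F(w_t)\ .
\ee
As remarked in \cite{P}, an iteration of this kind may go on forever without
converging, e.g. on an odd ring with two colors. Nevertheless its first steps
are very orderly.

\medskip
(D) \emph{If $c$ is $r$-stable and $i$ is $r$-good, the sequence
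$w_0(i|j),\dots,w_r(i|j)$ never acquires a color other than $c(j)$ and never
loses the color $c(j)$. It can thus only move forward along}
\be
c(i)\ \longrightarrow\ 0\ \longrightarrow\ c(j)\ ,
\ee
\emph{and it changes at most twice.}

\medskip
The proof uses the identity
\be
\min_y\,[\,\delta_{x,y}+n_w(y;i|j)\,]
=\delta_{x,F(w)(i|j)}+\min_y n_w(y;i|j)\ , \label{MIN}
\ee
where $x$ and $y$ are colors. It holds because the $n_w$ are integers: the term
$\delta_{x,y}$ raises the minimum by one if $x$ is the only minimizer, and leaves
it unchanged otherwise.

Let $T$ be the part of the ball of radius $r$ around $i$ formed by the edge $ij$
and by everything on the side of $i$. We root this tree at $j$. For
$0\le t\le r$, let $E_t(x)$ be the least number of monochromatic edges of $T$
when $j$ has color $x$, the other nodes at distance less than $t$ from $i$ are
free, and the rest keep their colors in $c$. Note that all the edges of the
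graph at a free node belong to $T$.

We minimize from the outside in. A node $u\ne j$ at distance $t$ from $i$ is not
free, and it costs $\delta_{x,w_0(u|v)}$, up to a constant, when its parent $v$
has color $x$. By (\ref{MIN}) and induction on $s$, a node $u$ at distance $t-s$
together with its descendants costs $\delta_{x,w_s(u|v)}$, up to a constant. For
$u=i$ this gives
\be
E_t(x)-E_t(c(j))=\delta_{x,w_t(i|j)}-\delta_{c(j),w_t(i|j)}\ . \label{DIFF}
\ee

The minimum $E_t(x)$ cannot increase with $t$, because more nodes become free.
The minimum $E_t(c(j))$ does not depend on $t$, because by stability it is
attained by $c$ itself. So (\ref{DIFF}) cannot increase. For $x\ne c(j)$ it takes
its largest value $1$ exactly when $w_t(i|j)=x$, and its smallest value $-1$
exactly when $w_t(i|j)=c(j)$. The first situation can therefore never begin,
and the second can never end. \qed

\subsection{Counting the violations}\label{COUNT}

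We say that the equations fail at a node if they fail on an arc that leaves it.
Let $N_r$ be the number of nodes that are not $r$-good.

\medskip
(E) \emph{Let $c$ be a $k$-stable coloring of any graph and let $1\le r\le k$.
For some $t<r$ the equations for $w_t$ fail at no more than $4M/r+N_r$ nodes.
In particular, on a random graph, with probability going to one, every
$k$-stable coloring gives a $w_t$ for which the fraction of such nodes is at
most}
\be
\eta=\frac{4\alpha}{r}+N^{-1/3}\ ,\qquad r=\min(k,\lfloor\gamma\ln N\rfloor)\ .
\ee
\emph{This goes to zero if $k$ goes to infinity with $N$, however slowly.}

\medskip
Indeed $w_t$ violates the equation on an arc exactly when that arc changes
between the times $t$ and $t+1$. By (D) the arcs that leave $r$-good nodes change
at most $4M$ times in all during the first $r$ steps. At one of these steps they
change at most $4M/r$ times. On a random graph (\ref{GOOD}) and Markov's
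inequality give $N_r\le N^{2/3}$ with probability going to one. \qed

\medskip
These quasi-solutions retain the frustration of $c$: by (D), both arcs of a
monochromatic edge between good nodes keep their color.

It remains to express the result in the form given in \cite{P}, which uses
cavity fields $\Delta(x;i|j)$ and the Min-Sum equations $\Delta=\Phi(\Delta)$,
where
\be
\Phi(\Delta)(x;i|j)=\sum_{(l|i)\text{ feeds }(i|j)}
\min_y\,[\,\delta_{x,y}+\Delta(y;l|i)\,]\ .
\ee
On each arc the fields are defined up to a constant, which we fix by making them
vanish at $x=c(i)$. The identity (\ref{MIN}) says that $\Phi(n_w)=n_{F(w)}$, so a
solution of (\ref{EQ}) gives a solution of the Min-Sum equations.

Take $\Delta=n_{w_t}$, with $t$ as in (E). At a good node this is the cavity
energy of range $t+1$ of \cite{P}, as one sees by stopping the computation of
$E_{t+1}$ just before the edge $ij$ is added. A violated arc changes each field
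that it feeds by at most $2$. If $S$ is the set of the nodes where (\ref{EQ})
fails and $P(l)$ is the number of paths of length two that start at $l$, we get
\be
\frac1N\sum_{(i|j)}\max_x|\Delta(x;i|j)-\Phi(\Delta)(x;i|j)|
\le\frac2N\sum_{l\in S}P(l)
\le2\Big(\frac\eta N\sum_lP(l)^2\Big)^{1/2}. \label{NORM}
\ee
The mean of $P(l)^2$ is bounded in $N$. Indeed two such paths can overlap in
finitely many patterns, and a pattern with $s\le4$ nodes besides $l$ has at least
$s$ edges, so it contributes at most $(N-1)^sp^s=(2\alpha)^s$. By Markov's
inequality $\sum_lP(l)^2\le N\eta^{-1/2}$ with probability $1-O(\eta^{1/2})$. When
$k$ goes to infinity, (\ref{NORM}) is thus at most $2\eta^{1/4}$ with probability
going to one, for all the $k$-stable colorings at once. This is the
quasi-solution property in the sense of eq.~(16) of \cite{P}.

\section{Conclusions}

Each half of Parisi's theorem comes from one elementary fact. For legal
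colorings a discordant arc is always fed by another one, so the whitening can
distinguish two colorings only if they differ all along a cycle. For locally
stable colorings an arc with a tree-like neighborhood changes at most twice in
the first $r$ steps, so there is a step at which almost nothing changes.

We have not addressed the conjecture of \cite{P} that extremal whitenings and
clusters are in one to one correspondence, nor the counting of the whitenings
by survey propagation that is reported there. They are not part of the theorem.

\end{document}
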